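\documentclass[11pt]{scrartcl}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\up}{\mathsf{update}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\gap}{gap}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Tight approximation bounds for random search with one spare archive slot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how close random search can get to the best $\e$-Pareto set of size $k$ when its archive is its only memory. With an archive of size $k\ge2$, no convergent selection rule stays within any finite factor of the best $\e$. With one additional slot, the best possible factor is $\Theta(\log(km))$ for $m\ge3$ objectives, and it is bounded by a constant for two objectives. The rule achieving these bounds sometimes returns to an archive it has left. This cannot be avoided: for $m\ge3$, a rule that converges by increasing a potential function, as multilevel grid and indicator-based archivers do, needs at least $2k-1$ slots to guarantee any finite factor.
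\end{abstract}

\section{Introduction}

Suppose that $m\ge2$ objectives $f=(f_1,\dots,f_m)$ are to be maximized over a finite search space $X$. We identify solutions with their objective vectors, so an instance is a finite set $Y=f(X)\subset\Real^m$, ordered componentwise. We write $\max(S)$ for the set of maximal elements of $S$, and $P=\max(Y)$ for the \emph{Pareto front}. An \emph{archive} is a finite set $A$ with $A=\max(A)$. Logarithms have base $2$ unless stated otherwise.

\begin{definition}[approximation quality]
The distance from $a$ to $y$ is the least $\e\ge0$ for which $a$ $\e$-dominates $y$, that is,
\[
d(a,y)=\max\{0,\,y_1-a_1,\dots,y_m-a_m\}.
\]
Let $d(A,y)=\min_{a\in A}d(a,y)$ and $\e(A,Y)=\max_{y\in Y}d(A,y)$. We say that $A$ covers $Y$ within $\rho$ if $\e(A,Y)\le\rho$. The best quality attainable with $k$ points is
\[
\e_k(Y)=\min\{\e(A,Y)\mid A\subseteq Y,\ |A|\le k\}.
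\]
\end{definition}

The distance $d$ satisfies the triangle inequality but is not symmetric. Every point of $Y$ lies below a point of $P$, so $\e(A,Y)=\e(A,P)$, and $\e_k(Y)$ is attained by a subset of $P$.

We study Algorithm~\ref{RS}, in which nothing but the archive is carried from one iteration to the next.

\begin{algorithm}[ht]
\caption{Random search with initial archive $A_0\subseteq Y$}
\label{RS}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Let $x_t$ be the objective vector of a uniformly random element of $X$
\STATE $A_t\leftarrow\up(A_{t-1},x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[rule]
\label{def:rule}
A rule of capacity $K$ assigns to each archive $A\subset\Real^m$ with $|A|\le K$ and each $x\in\Real^m$ a possibly random archive $\up(A,x)\subseteq A\cup\{x\}$ of size at most $K$. It does not depend on $Y$, on the time, or on earlier iterations.
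\end{definition}

\begin{definition}[ratio]
Let $K\ge k\ge 1$. A rule of capacity $K$ has ratio $C$ with respect to $k$ if, for every instance $Y$ and every initial archive, with probability one $A_t$ is eventually equal to a fixed archive $A$ with $\e(A,Y)\le C\,\e_k(Y)$. The infimum of the ratios of all such rules is denoted by $C_m(k,K)$.
\end{definition}

Most rules in use keep all nondominated points as long as they fit. For these it makes no difference to require $A_0=\emptyset$, because every archive is then reached with positive probability.

We ask how large $K$ must be for $C_m(k,K)$ to be finite, and what the ratio is at that capacity.

\section{Related work and previous results}

Convergence of a bounded archive to a subset of the Pareto front was shown in \cite{RA,KC}, and convergence to an $\e$-Pareto set for prescribed $\e$ in \cite{LTDZ}. Laumanns \cite{L} combined a prescribed size with a quality guarantee by means of a multilevel grid. His proof uses a potential function to show that the transition graph of the archive process is acyclic. The guarantee is the width of the finest grid level on which $k$ points suffice, and it is not compared with $\e_k(Y)$. Our question arises from that paper.

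Laumanns and Zenklusen \cite{LZ} added a second algorithm that attains $\e_k(Y)$ in the limit. It stores and adapts a value of $\e$ in addition to the archive, so it is not a rule in the sense of Definition~\ref{def:rule}. The general theory of archivers that see only the archive and the new points is developed in \cite{LKL,LLY}. Its strongest limit property says that no set of the permitted size is better than the limit in the Pareto sense. Li, L\'opez-Ib\'a\~nez and Yao \cite{LLY} obtain this property from any weakly Pareto-compliant indicator, again with a rule that never revisits an archive. The property implies no bound on $\e$.

Ratios are known in other settings. Bringmann and Friedrich \cite{BF} study them for the hypervolume of the archive. For the additive error there are results on particular algorithms and benchmark problems; see \cite{TZD} and the references there. When the whole front is given, finding $k$ good points is an asymmetric $k$-center problem. It can be approximated in polynomial time within $O(\log^*k)$ \cite{PV,A,VY}, and within a constant for three objectives \cite{DY}. We know of no earlier bounds on $C_m(k,K)$.

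In this paper we show that for $k\ge2$ the ratio becomes finite exactly at $K=k+1$, and we determine its order there in both $k$ and $m$. We also show that the potential function method of \cite{KC,L,LLY} requires a number of additional slots that is linear in $k$. The lower bounds make no assumption on computing time.

Several known ideas enter the upper bound. Certifying a $k$-center solution by $k+1$ well-separated points is classical for symmetric distances \cite{G}. Sets that are both separated and covering for an asymmetric relation go back to the quasi-kernels of Chv\'atal and Lov\'asz \cite{CL}, and kernels were applied to $\e$-dominance in \cite{BJV}. We need a stronger separation, in which no point of the front is close to two chosen points, and this is the source of the factor $\log k$. Repeatedly covering the centres of a cover is an idea from \cite{PV}. Lemma~\ref{lem:duality} follows the scheme of Alon and Kleitman \cite{AK}, with a compression argument as in \cite{LW} and a random net as in \cite{HW}. The only external result used in the proofs is the minimax theorem for finite matrix games.

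\section{Stochastic convergence analysis}

For a fixed rule and instance, $(A_t)$ is a finite homogeneous Markov chain. Its \emph{transition graph} has an arc from $A$ to $A'$ if $\up(A,x)=A'$ with positive probability for some $x\in Y$. An archive is \emph{absorbing} if its only outgoing arc is a loop. A rule therefore has ratio $C$ if and only if, for every $Y$, an absorbing archive can be reached from every archive, and every absorbing archive $A$ satisfies $\e(A,Y)\le C\e_k(Y)$.

We construct a rule whose absorbing archives carry a proof of their own quality, one that can be checked against each sample separately. Most of the work is to show that such an archive always exists. Throughout this section, a \emph{ball} is a set $B(o,\rho)=\{y\in P\mid d(o,y)\le\rho\}$ with centre $o\in P$.

\begin{definition}[gap and separation]
For an archive $A$, let $\gap(A)$ be the minimum of $d(a,b)$ over distinct $a,b\in A$. For $A\subseteq P$, let $\sep(A)$ be the least radius of a ball containing two points of $A$. Both are $\infty$ if $|A|\le1$.
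\end{definition}

We have $0<\sep(A)\le\gap(A)$. A rule can compute the gap, whereas the separation depends on the unknown front. Our rule is Algorithm~\ref{up}. It has capacity $k+1$ and uses the constant
\[
\Gamma=6\lambda+8,\qquad\text{where}\qquad
\lambda=\begin{cases}5&\text{if }m=2,\\ 21\log(2km)&\text{if }m\ge3.\end{cases}
\]

\begin{algorithm}[ht]
\caption{$\up(A,x)$}
\label{up}
\begin{algorithmic}[1]
\IF{$a\ge x$ for some $a\in A$}
\STATE \textbf{return} $A$
\ELSIF{$|\max(A\cup\{x\})|\le k+1$}
\STATE \textbf{return} $\max(A\cup\{x\})$
\ELSIF{$d(A,x)>\Gamma\gap(A)$, or $d(x,a)<\gap(A)/3$ for two different $a\in A$}
\STATE \textbf{return} $A$ with one uniformly random element removed
\ELSE
\STATE \textbf{return} $A$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{definition}[certified set]
A set $A\subseteq P$ is certified if $|A|=k+1$, $\gap(A)\le3\sep(A)$, and $\e(A,Y)\le\Gamma\gap(A)$.
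\end{definition}

\begin{lemma}
\label{lem:absorbing}
The absorbing archives of Algorithm~\ref{up} are the certified sets and, if $|P|\le k+1$, the set $P$. Each of them satisfies $\e(A,Y)\le3\Gamma\e_k(Y)$.
\end{lemma}

\begin{proof}
Let $A$ be absorbing. A sample that dominates a member of $A$ would be accepted in line~4, so $A\subseteq P$. Suppose that $A\ne P$. Since the points of $P\setminus A$ are not accepted, $|A|=k+1$ and they all fail both conditions in line~5. Hence $\e(A,Y)\le\Gamma\gap(A)$, and no ball of radius less than $\gap(A)/3$ with centre outside $A$ contains two points of $A$. For centres in $A$ this follows from the definition of the gap. So $A$ is certified.

Conversely, $P$ is absorbing by line~1 if it fits. Let $A$ be certified. No sample dominates a member, so line~4 is never executed, and the first condition in line~5 never holds. If the second held for $x$, it would also hold for a point $o\in P$ with $o\ge x$, contradicting $\sep(A)\ge\gap(A)/3$. So $A$ is absorbing.

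Finally, $P$ is covered by $k$ balls of radius $\e_k(Y)$, and one of them contains two points of a certified set $A$. Thus $\sep(A)\le\e_k(Y)$, which gives the bound. For $A=P$ the error is zero.
\end{proof}

The next three lemmas turn an arbitrary set into a separated set that covers it.

\begin{lemma}
\label{lem:merge}
Let $\rho>0$, let $q\ge1$ be an integer, and consider a finite list of points of $P$ such that no ball of radius $q\rho$ contains more than $q$ entries. Then the list can be partitioned into groups with distinct centres in $P$, such that each centre covers its group within $(q-1)\rho$ and the set of centres has separation greater than $\rho$.
\end{lemma}

\begin{proof}
Initially each entry is its own group and centre. We maintain that a group of size $i$ has $i\le q$ and is covered by its centre within $(i-1)\rho$. Whenever the centres of two groups, of sizes $i\ge j$, lie in a ball $B(o,\rho)$, we unite the groups and take $o$ as the centre. The union lies in $B(o,i\rho)$. As $i\le q$, it has at most $q$ entries, and as $i\le i+j-1$, the invariant is preserved. The process ends with the required partition.
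\end{proof}

\begin{lemma}
\label{lem:thin}
Let $T\subseteq P$ have at most $M$ points in every ball of radius $2L$. Then some $T'\subseteq P$ covers $T$ within $L$ and has at most $2\sqrt M$ points in every ball of radius $L$.
\end{lemma}

\begin{proof}
While some ball $B(o,L)$ contains more than $\sqrt M$ unmarked points of $T$, mark these points and select $o$. Let $T'$ consist of the selected centres and the points left unmarked. It covers $T$ within $L$. A ball $B(z,L)$ contains at most $\sqrt M$ unmarked points. If it contains $j$ selected centres, then $B(z,2L)$ contains all points marked by them. Hence $j\sqrt M\le M$.
\end{proof}

\begin{lemma}
\label{lem:net}
Let $\rho>0$, $N\ge2$, and $T\subseteq P$ with $1\le|T|\le N$. Then some $Q\subseteq P$ with $\sep(Q)>\rho$ covers $T$ within $16\rho\log N$.
\end{lemma}

\begin{proof}
Put $J=\lceil\log\log N\rceil$, $L_j=8\rho\,2^{J-j}$ and $M_j=4N^{2^{-j}}$, so that $M_{j+1}=2\sqrt{M_j}$. Starting from $T_0=T$, Lemma~\ref{lem:thin} gives sets $T_1,\dots,T_J$ such that $T_j$ covers $T_{j-1}$ within $L_j$ and has at most $M_j$ points in every ball of radius $L_j$. Since $L_J=8\rho$ and $M_J\le8$, Lemma~\ref{lem:merge} applies to $T_J$ with $q=8$. The resulting centres cover $T$ within
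\[
7\rho+\sum_{j=1}^JL_j<8\rho\,2^J\le16\rho\log N.\qedhere
\]
\end{proof}

We need a bound that does not depend on $|P|$. Until the end of the proof of Theorem~\ref{the:exists}, assume that $|P|>k+1$ and let
\[
r=\max\{\sep(S)\mid S\subseteq P,\ |S|=k+1\}>0.
\]
Among any $k+1$ points of $P$, two then lie in a common ball of radius $r$.

\begin{lemma}
\label{lem:duality}
If $m\ge3$, then $\e_k(Y)\le(5\log(2km)+2)\,r$.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}
\label{eq:halve}
\text{any $N$ points of $P$ are covered by $k$ balls of radius $r\lceil\log N\rceil$.}
\end{equation}
Indeed, we can remove disjoint pairs, each lying in a ball of radius $r$, until at most $k$ points are left. Replacing each pair by the centre of its ball at least halves the excess of the number of points over $k$. After $\lceil\log N\rceil$ such rounds no excess remains.

Let $n=2km\ge6$ and $R=r\lceil\log n\rceil$. We claim that every probability distribution $\mu$ on $P$ gives mass at least $n^{-2}$ to some ball of radius $R$. Suppose not, and draw $y^1,\dots,y^n$ independently from $\mu$. For an index set $I$, let $D_I$ be the set of points of $P$ that are at most the componentwise maximum of the $y^i$, $i\in I$. By \eqref{eq:halve}, some ball of radius $R$ contains $y^i$ for $2m$ indices $i$. Split these indices into sets $I$ and $J$ of size $m$ so that $I$ includes a maximizer of each coordinate. The ball contains $D_I$. Therefore
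\[
\mu(D_I)<n^{-2}\qquad\text{and}\qquad y^j\in D_I\ \text{ for all }j\in J.
\]
For fixed disjoint $I$ and $J$ this event has probability at most $n^{-2m}$, as one sees by conditioning on the $y^i$ with $i\in I$. There are fewer than $n^{2m}$ pairs $(I,J)$, yet the event always occurs for one of them. This contradiction proves the claim.

Let $U(z)=\{o\in P\mid o\ge z\}$ and $\mathbf 1=(1,\dots,1)$, so that $y\in B(o,R)$ if and only if $o\in U(y-R\mathbf1)$. By the claim and the minimax theorem, there is a distribution $\nu$ on $P$ with $\nu(U(y-R\mathbf1))\ge n^{-2}$ for all $y\in P$. Put $h=2mn^2\le n^3$, and define the quantiles
\[
\theta_{ij}=\min\{\theta\mid\nu(o_i\le\theta)\ge j/h\},\qquad 1\le i\le m,\quad 1\le j\le h.
\]
Given $z=y-R\mathbf1$, raise each $z_i$ to $\theta_{ij}$ for the least $j$ with $\theta_{ij}\ge z_i$. Such a $j$ exists because $U(z)$ has positive mass. The mass lost in coordinate $i$ is at most
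\[
\nu(o_i<\theta_{ij})-\nu(o_i<z_i)\le j/h-(j-1)/h=1/h.
\]
So there is a family of at most $h^m$ sets, each of mass at least $n^{-2}/2$, such that every $U(y-R\mathbf1)$ contains one of them. The probability that $n^4$ independent samples from $\nu$ miss some set of the family is at most
\[
h^m\exp(-n^2/2)\le\exp\bigl(\tfrac n2(3\ln n-n)\bigr)<1.
\]
Hence some set of at most $n^4$ points covers $P$ within $R$. Applying \eqref{eq:halve} to this set gives $\e_k(Y)\le R+r\lceil4\log n\rceil$.
\end{proof}

\begin{lemma}
\label{lem:Q}
Some $Q\subseteq P$ with $\sep(Q)>r$ covers $P$ within $\lambda r$.
\end{lemma}

\begin{proof}
For $m\ge3$, apply Lemma~\ref{lem:net} with $\rho=r$ and $N=2k$ to a subset of $P$ attaining $\e_k(Y)$. By Lemma~\ref{lem:duality}, the result covers $P$ within $(5\log(2km)+2+16\log(2k))r\le\lambda r$.

For $m=2$, order $P$ by increasing first coordinate, so that the second coordinate decreases. Let $T$ be a smallest subset of $P$ covering $P$ within $3r$. Suppose that a ball $B(o,3r)$ contains four points $a^1,\dots,a^4$ of $T$, in this order. It then contains all points between $a^1$ and $a^4$, since these lie below the componentwise maximum of $a^1$ and $a^4$. Points before $a^1$ are covered by $a^1$ at least as well as by $a^2$ or $a^3$, and the same holds for $a^4$ and the points after it. So $a^2$ and $a^3$ could be replaced by $o$, a contradiction. Lemma~\ref{lem:merge} therefore applies to $T$ with $q=3$ and $\rho=r$, and its centres cover $P$ within $5r$.
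\end{proof}

\begin{theorem}
\label{the:exists}
If $|P|>k+1$, then a certified set exists.
\end{theorem}

\begin{proof}
We first obtain a separated cover of the right size. The set $Q$ of Lemma~\ref{lem:Q} has at most $k$ points, by the definition of $r$. Choose $S\subseteq P$ with $|S|=k+1$ and $\sep(S)=r$, and list the points of $Q$ followed by those of $S$. A ball of radius $2r/3$ contains at most one entry from each set. So Lemma~\ref{lem:merge} applies with $q=2$ and $\rho=r/3$. The entries from $S$ end up in $k+1$ different groups, and at most $k$ groups contain an entry from $Q$. Let $A'$ consist of $k+1$ centres, including those of all groups with an entry from $Q$. With $\sigma=\sep(A')$ we have
\[
r/3<\sigma\le r\qquad\text{and}\qquad\e(A',Y)\le(\lambda+1/3)r.
\]

Next we exchange one point to make the gap comparable to the separation. Let $B(o,\sigma)$ contain two points $a,b\in A'$.

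Suppose that some ball $B(o',\sigma/2)$ contains $o$ and a point $c\in A'$. Then $o'\notin A'\setminus\{c\}$, and we let $A=(A'\setminus\{c\})\cup\{o'\}$. Any ball containing $o'$ contains $c$ once its radius is increased by $\sigma/2$, so $\sep(A)\ge\sigma/2$. One of $a,b$ differs from $c$, and its distance from $o'$ is at most $3\sigma/2$. Thus $\gap(A)\le3\sigma/2$.

If there is no such ball, then $o\notin A'$ and $\sep(A'\cup\{o\})>\sigma/2$. We let $A=(A'\setminus\{b\})\cup\{o\}$, which has $\sep(A)>\sigma/2$ and $\gap(A)\le d(o,a)\le\sigma$.

In both cases $|A|=k+1$ and $\gap(A)\le3\sep(A)$. Moreover, $A$ covers $A'$ within $\sigma\le r$, so
\[
\e(A,Y)\le(\lambda+4/3)r=\Gamma r/6\le\Gamma\sigma/2\le\Gamma\gap(A).\qedhere
\]
\end{proof}

\begin{theorem}
\label{the:upper}
With Algorithm~\ref{up}, the sequence $(A_t)$ converges with probability one to a set $A\subseteq P$ with $\e(A,Y)\le3\Gamma\e_k(Y)$.
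\end{theorem}

\begin{proof}
By Lemma~\ref{lem:absorbing}, it suffices to find a path from any archive to an absorbing one. Let $A^*=P$ if $|P|\le k+1$, and let $A^*$ be a certified set otherwise. If the archive has a member outside $P$, sampling a point of $P$ that dominates it reduces the number of such members. So we can reach an archive $A\subseteq P$.

Suppose that $A$ is not absorbing. If $|A|\le k$, then $A^*\setminus A$ is nonempty, and any of its points is accepted in line~4. If $|A|=k+1$, then some sample leads to line~6, which removes a point of $A\setminus A^*$ with positive probability. Either step stays within $P$ and shrinks the symmetric difference of $A$ and $A^*$. We thus reach $A^*$, unless we meet another absorbing archive first.
\end{proof}

The spare slot is needed only during the search. A certified set contains distinct $a,b$ with $d(a,b)\le3\sep(A)\le3\e_k(Y)$. Omitting $b$ from the output leaves $k$ points with error at most $(3\Gamma+3)\e_k(Y)$.

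\section{Lower bound analysis}

A rule cannot tell which points the instance contains besides those in the archive and the current sample. We use this in the following form.

\begin{lemma}
\label{lem:restrict}
If a rule has ratio $C$, the archive $A$ is absorbing for $Y$, and $A\subseteq Y'\subseteq Y$, then $\e(A,Y')\le C\e_k(Y')$.
\end{lemma}

\begin{proof}
No point of $Y'$ changes $A$, so $A$ is absorbing for $Y'$ as well.
\end{proof}

An \emph{$L$-distant union} of finite sets is a union of translates in which all distances between different pieces, in both directions, are at least $L$. It is obtained by translating the $j$th piece by $(jM,-jM,0,\dots,0)$ for large $M$. Instances described with fewer than $m$ coordinates are padded with zeros.

\begin{theorem}
\label{the:nospare}
For $k\ge2$ and $m\ge2$, no rule of capacity $k$ has a finite ratio.
\end{theorem}

\begin{proof}
Suppose that the ratio is an integer $C\ge1$. Let $N=(C+1)^2+1$, $L=CN+1$, and $p_h=(-Lh,h)$ for $0\le h\le N$. Then $d(p_h,p_{h'})$ equals $h'-h$ if $h\le h'$ and is at least $L$ otherwise. Let $Y$ be an $L$-distant union of this path and $k-2$ single points.

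As $\e_k(Y)\le N$, an absorbing archive $A$ has error less than $L$. It therefore contains $p_0$, the single points, and at most one further point $p_j$. Put $j=0$ if there is none. If $j\ge2$, then $Y'=A\cup\{p_{j-1}\}$ has $\e_k(Y')\le1$ and $\e(A,Y')=j-1$. So $j\le C+1$ by Lemma~\ref{lem:restrict}. But then $Y''=A\cup\{p_N\}$ has $\e_k(Y'')\le C+1$ and $\e(A,Y'')=N-j>C(C+1)$, contradicting the same lemma.
\end{proof}

\begin{theorem}
\label{the:logk}
For $m\ge3$ and $s\ge1$,
\[
C_m(k,k+s)\ge\max\Bigl\{1,\ \tfrac12\bigl\lfloor\log_4\tfrac k{2s}\bigr\rfloor\Bigr\}.
\]
\end{theorem}

\begin{proof}
Consider a rooted tree with positive edge lengths, and count each vertex as its own ancestor. Let $\pi$ and $\pi'$ be the preorder numberings obtained by visiting children from left to right and from right to left. Then $u$ is an ancestor of $v$ if and only if $\pi(u)\le\pi(v)$ and $\pi'(u)\le\pi'(v)$. Place $v$ at
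\[
\bigl(-L\pi(v),\ -L\pi'(v),\ \text{length of the path from the root to }v\bigr).
\]
Now $d(u,v)$ is the length of the path from $u$ to $v$ if $u$ is an ancestor of $v$, and is at least $L$ otherwise. Forests are realized by distant unions.

Let a rule of capacity $K=k+s$ have ratio $C$. On a star with $K+1$ leaves and equal edge lengths (at most $L$), every archive misses a leaf. Its error is at least the edge length, which the root alone achieves. Hence $C\ge1$.

Let $D=\lfloor\log_4(k/(2s))\rfloor$, and suppose that $1\le C<D/2$. For each $j=1,\dots,D$, take $s+1$ complete binary trees of depth $D$ in which all edges have length $2^j$. Add a star with $K+1$ leaves and edge length $2^D$, and realize this forest as an instance $Y$ with $L=D2^D$. The number of vertices other than the leaves of the star is
\[
(s+1)D(2^{D+1}-1)+1\le2s\,4^D\le k,
\]
so $\e_k(Y)\le2^D$. Let $A$ be absorbing, and let $x\in Y$ attain its error $e=d(A,x)$. Then $D<2^D\le e<D2^{D-1}$, so there is a $j\in\{1,\dots,D\}$ with
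\[
D2^{j-1}\le e<D2^j.
\]

In each binary tree with edge length $2^j$, the archive contains two siblings. Otherwise we could descend from the root, always to a child outside $A$, and reach a leaf at distance at least $D2^j>e$ from $A$. Choose one pair of siblings in each of these $s+1$ trees. Let $Y'$ consist of $A$, the point $x$, and the parents of the chosen pairs. Removing the pairs from $Y'$ leaves at most $K+1+(s+1)-2(s+1)=k$ points, and these cover $Y'$ within $2^j$. Lemma~\ref{lem:restrict} gives $e\le C2^j<D2^{j-1}$, a contradiction.
\end{proof}

\begin{theorem}
\label{the:logm}
For $k\le K\le2k$, we have $C_m(k,K)\ge\lceil\log_4m\rceil-1$.
\end{theorem}

\begin{proof}
Let $D=\lceil\log_4m\rceil-1$, so that $4^D<m$. We may assume $D\ge1$. Let $W$ be the set of vectors $w\in\{0,\dots,D\}^m$ that have at most $4^{j-1}$ coordinates less than $j$, for each $j=1,\dots,D$. Any $w^1,\dots,w^4\in W$ have the following two properties.

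First, some point of $-W$ covers $-w^1,\dots,-w^4$ within $1$. To see this, put $w_i=\min\{D,1+\min_lw^l_i\}$. No coordinate of $w$ is less than $1$, and for $2\le j\le D$ at most $4\cdot4^{j-2}$ coordinates are less than $j$. So $w\in W$, and $d(-w,-w^l)\le1$ for all $l$.

Second, some point of $-W$ is at distance $D$ from each $-w^l$. Indeed, since $4\cdot4^{D-1}<m$, there is a coordinate in which all four vectors equal $D$. The vector with $0$ in that coordinate and $D$ elsewhere belongs to $W$, and its negative is the required point.

Let $Y$ be a $D$-distant union of $\lceil k/2\rceil$ copies of $-W$, and let $A$ be absorbing for a rule of ratio $C$. Some copy contains at most four points of $A$, so it contains a point $x$ with $d(A,x)\ge D$. Split the at most $2k+1$ points of $A\cup\{x\}$ into groups of at most four points from the same copy. A copy holding $n\ge1$ of them needs $1+\lfloor(n-1)/4\rfloor$ groups, so $\lceil k/2\rceil+\lfloor2k/4\rfloor=k$ groups suffice. For each group, add to $A\cup\{x\}$ a point of $Y$ covering that group within $1$. The resulting set $Y'$ has $\e_k(Y')\le1$ and $\e(A,Y')\ge D$. Lemma~\ref{lem:restrict} gives $C\ge D$.
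\end{proof}

We now turn to potential functions. Call a rule \emph{acyclic} if its transition graph has no directed cycles other than loops, on any instance. Equivalently, on each instance some real function of the archive increases at every change.

\begin{theorem}
\label{the:acyclic}
Let $k\ge2$. An acyclic rule with a finite ratio has capacity at least $2k-1$ if $m\ge3$, and at least $\lfloor3k/2\rfloor$ if $m=2$.
\end{theorem}

\begin{proof}
Let $g=k-1$ if $m\ge3$, and $g=\lfloor k/2\rfloor$ if $m=2$. Suppose that a rule of capacity $K\le k+g-1$ has an integer ratio $C\ge1$. We construct a finite instance on which the archive can be made to change infinitely often, so that the transition graph has a cycle.

\emph{The instance.} Let $t_0=1$, $t_n=Ct_{n-1}+1$, $\tau=t_{2^g}$ and $H=(C+1)\tau+1$. A \emph{block} is a translate of the set of points
\[
p(\ell,h)=\bigl(H(\ell H-h),\,h\bigr),\qquad 0\le\ell\le2^g,\quad1\le h\le H,
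\]
where we call $\ell$ the \emph{layer}. The distance from $p(\ell,h)$ to $p(\ell',h')$ is at least $H$ if $\ell'>\ell$, or if $\ell'=\ell$ and $h'<h$. Otherwise it is $\max\{0,h'-h\}$. In particular, $p(\ell+1,H)$ dominates all points in layers up to $\ell$.

The instance consists of $g$ blocks and a set $F$ of $k-g$ further points. We arrange that $d(F,p(\ell,h))=h$ in every block, and that all distances between different blocks, between different points of $F$, and from blocks to $F$ are at least $H$. For $m=2$, attach the point $(2^gH^2,0)$ to each block and take an $H$-distant union, with one more single point if $k$ is odd. For $m\ge3$, translate the $j$th block by $(-jM,0,jM)$ and let $F=\{(M',0,M')\}$, choosing first $M$ and then $M'$ large.

\emph{The archives.} We start from $F$. Between moves, the archive will contain $F$, and each block will be in one of two states.
\begin{itemize}
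\item A \emph{light} block holds at most one archive point, or two points $p(\ell,h-1)$ and $p(\ell,h)$. Its \emph{weight} is $1$.
\item A \emph{heavy} block holds two points $p(\ell,h)$ and $p(0,H)$ with $h\le\tau$. Its weight is $h$.
\end{itemize}
A set of this form is covered, within the largest weight, by $F$ and at most one of its points from each block. These are at most $k$ points. Since at most $2g-1$ archive points lie outside $F$, some block holds at most one. We call such a block \emph{open}.

We keep the blocks in a queue, and give the block in position $i$ the \emph{index}
\[
n_i=2^{g-i}+\sum_{j<i,\ j\text{ heavy}}2^{g-j},
\]
where the sum is over the positions of the heavy blocks ahead of it. Then $1\le n_i<2^g$. If the block in position $i$ is light, every heavy block has a smaller index. This is immediate for heavy blocks ahead of it. For those behind it, it follows from $\sum_{j>i}2^{g-j}<2^{g-i}$.

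\emph{The moves.} To \emph{offer} $x$ to $A$ means to follow a path in the transition graph of the instance $A\cup\{x\}$ from $A$ to an absorbing archive. This is also a path in the transition graph of the whole instance. A point of $A\cup\{x\}$ must be present at its end if its distance from every other point of this set exceeds $C\e_k(A\cup\{x\})$.

If some heavy block has index $n$ and weight greater than $t_n$, we \emph{clear} one such block. Otherwise we choose an open block, of index $n$ say, and \emph{slide} or \emph{jump} in it. In this second case all weights are at most $t_{n-1}$.
\begin{itemize}
\item \emph{Clear.} If the block holds $p(\ell,h)$ and $p(0,H)$, offer $x=p(\ell+1,H)$. Here $\e_k(A\cup\{x\})\le\tau$ and $d(A,x)\ge H>C\tau$. So $x$ enters and displaces the two points that it dominates.
\item \emph{Slide.} If the open block holds $p(\ell,h)$ with $h>t_n$, offer $x=p(\ell,h-1)$. Here $\e_k(A\cup\{x\})\le t_{n-1}$ and $d(A,x)=h-1>Ct_{n-1}$. So $x$ enters, and the block stays light.
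\item \emph{Jump.} If the open block is empty or holds $p(\ell,h)$ with $h\le t_n$, offer $x=p(0,H)$. Here $\e_k(A\cup\{x\})\le\tau$ and $d(A,x)\ge H-\tau>C\tau$. So $x$ enters, and the block stays light or becomes heavy with weight at most $t_n$.
\end{itemize}
Each move changes the archive, and the other blocks can only lose points. Since $H-\tau>C\tau$, the set $F$ and the point $p(0,H)$ of each other heavy block are retained. The archive thus keeps the stated form. If one of these other heavy blocks shrinks to $\{p(0,H)\}$, we say that it is \emph{reset} and move it to the end of the queue.

\emph{The moves never run out.} The only possible obstacle is that a clearing requires a layer above $2^g$. The highest occupied layer of a block is at most the number of its clearings since its last reset, or since the start. It therefore suffices to prove the following for every finite sequence of moves: from any moment on, the block then in position $i$ is cleared at most $2^i-1$ times before it is next reset.

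Between two of these clearings the block must become heavy by a jump, and its index must drop below the value it had at that jump. The index drops only when a block ahead of it is cleared or reset. A block that is reset moves behind it, and no block overtakes it. By induction on $i$, the blocks ahead of it contribute at most $\sum_{j<i}2^j=2^i-2$ such events. This allows at most $2^i-1$ clearings, as claimed.
\end{proof}

Combining the two sections gives the main result.

\begin{theorem}
Let $m\ge2$ and $k\ge1$.
\begin{enumerate}
\item If $k\ge2$, then $C_m(k,K)$ is finite if and only if $K\ge k+1$.
\item For two objectives, $C_2(k,k+1)\le114$.
\item For $m\ge3$, we have $C_m(k,k+1)=\Theta(\log(km))$ with absolute constants. For fixed $0<\eta<1$, the same order holds for $C_m(k,k+s)$ whenever $1\le s\le k^{1-\eta}$, with constants depending only on $\eta$.
\item If $m\ge3$ and $k\le K\le2k-2$, then no acyclic rule of capacity $K$ has a finite ratio.
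\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{the:upper} gives the ratio $3\Gamma=18\lambda+24$. This equals $114$ for $m=2$ and is at most $400\log(2km)$ for $m\ge3$. A rule of larger capacity can discard surplus points and then follow Algorithm~\ref{up}. With Theorem~\ref{the:nospare}, this proves the first two statements and the upper bound in the third. The maximum of the bounds in Theorems~\ref{the:logk} and~\ref{the:logm} is $\Omega(\log(km/s))$, and $\log(km/s)\ge\eta\log(km)$. The last statement follows from Theorem~\ref{the:acyclic}.
\end{proof}

\section{Conclusions}

When the archive is the only memory of random search, one slot beyond $k\ge2$ is necessary and sufficient for a guarantee relative to the best $k$ points. From three objectives on, the best such guarantee is logarithmic in $km$. In particular, the exact convergence obtained in \cite{LZ} is impossible with $k$ archived vectors alone. Selection by a fixed grid hierarchy or a fixed indicator cannot give any finite ratio for $m\ge3$ until the archive is almost doubled.

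These results concern the limit. An update takes $O(k^2m)$ arithmetic operations, but our proof gives no polynomial bound on the time to absorption, and we have not optimized the constants. It remains open whether the logarithmic ratio can be reached in expected time polynomial in $|X|$, $k$ and $m$, and whether $2k-1$ slots are enough for an acyclic rule.

\end{document}
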